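# Dimension Reduction in Contextual Online Learning When Every Variable Matters Somewhere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandits with a covariate $x\in[0,1]^{d_x}$, a decision $y\in[0,1]^{d_y}$ and a nonparametric reward function $f(x,y)$. Existing sparse models let $f$ depend on a few fixed variables, or on a few for each arm. We require only that $f$ be continuously differentiable, with bounded partial derivatives of which at most $s$ are nonzero at any one point. The relevant variables, and their split between covariate and decision, may change from point to point, so it may be impossible to discard any of the $d=d_x+d_y$ variables. For covariates with a bounded density, we prove that the minimax regret is of order $T^{(s+1)/(s+2)}$, up to a factor $\log^5(dT)$. This is the rate of a problem with $s$ known variables. The policy selects no variables and needs no signal-strength condition. It samples regions on which a reward bound can be certified, using a prior built from low-rank hitting sets. Lower bounds show that the result fails without differentiability, without the density bound, or without knowledge of $s$.

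## 1 Introduction

In contextual online learning, a decision maker observes a covariate $x$, takes a decision $y$ and receives a noisy value of an unknown function $f(x,y)$. Both vectors can be long, although few of their entries matter in any given situation. Which entries matter can change in several ways.

- *With the covariate.* Income may drive demand in one customer segment and location in another.
- *With the decision.* The response to a deep discount and to a premium price may depend on different customer features.
- *Among the decisions themselves.* A firm sets many prices, and each segment reacts to its own few.

For a general Lipschitz $f$, the optimal regret is $\tilde\Theta(T^{(d+1)/(d+2)})$ with $d=d_x+d_y$ (Lu et al., 2010; Slivkins, 2014). Li, Chen and Hong (2020) replace $d_x$ by the number $d_x^*$ of relevant covariates. They select variables within small bins and merge the results into one global list. This requires a short list that is valid everywhere, with relevant derivatives bounded away from zero on some region. Their conclusion raises the problem of sparsity that varies with the decision.

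In the three situations above, a global list may contain every variable. What remains is sparsity at each point: at most $s$ partial derivatives of $f$ are nonzero there. Does this alone reduce the dimension from $d$ to $s$? We show that it does.

- **The minimax rate.** If the covariate density is at most $\mu_M$, one policy has regret at most
$$C_s\,T^{(s+1)/(s+2)}\log^5(\mu_M dT)$$
for all such continuously differentiable $f$ (Theorem 5). Both ambient dimensions enter only through the logarithm. The model of Li, Chen and Hong is contained in the case $s=d_x^*+d_y$.
- **A prior on regions.** The level sets of $f$ have a rigid algebraic form. We place a prior on their possible intersections whose logarithmic cost is $\tilde O(m^s)$ at resolution $1/m$. Under this prior, each region outweighs all its strict supersets together (Section 4.2).
- **Certification by posterior sampling.** With high probability, a region drawn from the resulting posterior satisfies a tested reward bound at *every* one of its points. This gives confidence intervals at covariates that have never been observed (Section 4.3).
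- **Necessity of the assumptions.** For functions that are merely Lipschitz, the full curse of dimensionality returns even with one nonzero derivative almost everywhere. Without a density bound, polynomial dependence on $d_x$ is unavoidable. Adaptation to an unknown $s$ has a polynomial price (Theorem 7).

The result is statistical: the policy is not computationally efficient.

## 2 Related Literature

Three lines of work bear on the problem and on our proofs.

### 2.1 Local Variable Selection

Lafferty and Wasserman (2008), Bertin and Lecué (2008) and Miller and Hall (2010) select variables from observations near a given point. Ausset et al. (2021) estimate a sparse gradient at a point, at the rate $n^{-1/(4+d)}$. Kohler et al. (2019) obtain regression rates governed by a local dimension, for functions assembled from finitely many low-dimensional pieces. We assume no such representation.

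### 2.2 Contextual Bandits

Besides Li, Chen and Hong (2020), the closest work is that of Tekin and van der Schaar (2015) and Turğay et al. (2020). In the latter, a fixed set of $s_y$ decision coordinates is relevant, and each arm has its own $s_x$ relevant covariates. The regret is $\tilde O(T^{1-1/(2s_x+s_y+2)})$ for arbitrary covariate sequences. For i.i.d. covariates, our result replaces $2s_x$ by $s_x$ (Remark 2). Recent work also treats sparse combinations of given features (Flynn et al., 2025) and index models with finitely many arms (Ma and Cai, 2025; Dey et al., 2026). In those models the low-dimensional structure does not move with the covariate.

General guarantees do not give our rate. Those of Foster and Rakhlin (2020) and Russo and Van Roy (2013) multiply the entropy of the class by the number of arms or by an eluder dimension. Both factors can be of order $m^s$ here. A linearization has dimension of order $(dm)^s$, and linear methods can amplify the binning error by the square root of the dimension (Lattimore et al., 2020). Our use of several accuracy levels follows Auer (2002).

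### 2.3 Reliable Learning and Boolean Functions

Predicting only where one is certain goes back to Rivest and Sloan (1988), and learning by closure to Helmbold et al. (1990). Our sampling rule is a Gibbs posterior. Its analysis combines a Peierls-type comparison with the stability of the exponential mechanism (McSherry and Talwar, 2007).

The prior is related to the compression of formulas and decision lists (Gopalan et al., 2013; Lovett et al., 2020). Those results concern binary variables and have exponents proportional to the width. We need a large alphabet and the exact exponent $s$. Random grouping of coordinates is also used in local correction (Amireddy et al., 2024).

That $\partial_1f\,\partial_2f\equiv0$ forces a function on the plane to depend on one variable is classical (Bruckner et al., 1991). Our bound on cylinder width adapts the standard argument relating certificates to decision trees (Buhrman and de Wolf, 2002).

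## 3 Problem Formulation

Let $d_x,d_y\ge1$, $d=d_x+d_y$ and $T\ge3$. In period $t$, a covariate $X_t\in[0,1]^{d_x}$ is drawn independently from an unknown distribution $\mu$. The decision maker sees it, chooses $Y_t\in[0,1]^{d_y}$ and observes
$$Z_t=f(X_t,Y_t)+\epsilon_t .$$

**Assumption 1 (Noise).** Given the past and $(X_t,Y_t)$, the law of $\epsilon_t$ depends only on $(X_t,Y_t)$ and satisfies $\mathbb E e^{\lambda\epsilon_t}\le e^{\lambda^2/2}$ for all real $\lambda$.

**Assumption 2 (Differentiability).** The function $f:[0,1]^d\to[0,1]$ is continuously differentiable, and $|\partial_if|\le1$ for all $i$.

Other known bounds reduce to these by rescaling the rewards. No modulus of continuity is imposed on $\nabla f$.

**Policy and regret.** A policy $\pi$ chooses $Y_t$, possibly at random, from $X_t$ and the past. Its regret is
$$R_\pi(T)=\sum_{t=1}^T\mathbb E\Big[\max_yf(X_t,y)-f(X_t,Y_t)\Big].$$

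### 3.1 Assumptions on the Sparsity Structure

**Assumption 3 (Pointwise Sparsity).** At every point of $[0,1]^d$, at most $s$ of the $d$ partial derivatives of $f$ are nonzero, where $1\le s\le d$.

Let $\mathcal F_s$ be the class of functions satisfying Assumptions 2 and 3. Throughout, $C$ and $c$ denote positive constants that depend only on $s$.

**Remark 1 (Motivating Example).** Let $\beta_1,\beta_2,\dots$ be finitely many smooth bumps with disjoint supports. After scaling,
$$f(x,y)=\sum_i\beta_i(x_1)\,g_i(x_{j_i},y_{k_i})$$
belongs to $\mathcal F_3$ for any smooth nonnegative $g_i$. Here $x_1$ determines a customer segment, and segment $i$ reacts to feature $j_i$ and price $k_i$. Some segments could instead react to two features, and others to two prices. The switch could also be a decision variable. In each case all $d$ variables can be relevant somewhere.

**Assumption 4 (Bounded Density).** The distribution $\mu$ has a density that is at most $\mu_M$.

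The density may vanish or be discontinuous. The decision maker knows $T,d_x,d_y,s$ and $\mu_M$.

### 3.2 Online Learning with Certified Regions

We keep a confidence interval for $f$ at every point of a grid. There are far more grid points than observations, so the intervals cannot be learned separately. In each epoch we instead find regions on which all intervals can be shortened at once. We then discard the decisions that the new intervals show to be suboptimal.

## 4 Learning under Pointwise Sparsity

### 4.1 Binning and Level Sets

Divide each coordinate into $m\ge2$ equal intervals. Let $\mathcal G$ be the grid of the $m^d$ bin centres, and let $\nu$ be the uniform distribution on $\mathcal G$. Write $\bar u$ for the centre of the bin containing $u$. Since $\|\nabla f\|_1\le s$,
$$|f(u)-f(\bar u)|\le s/(2m).\tag{1}$$

We use four definitions.

- A function has *order at most $s$* if it is a sum of functions of at most $s$ coordinates each.
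- A *cylinder* is a subset of $\mathcal G$ obtained by fixing at most $w=s(s+1)/2$ coordinates. There are at most $M=(1+dm)^w$ cylinders.
- A set is *basic* if it is a union of cylinders and its indicator has order at most $s$.
- A set is *closed* if its complement in $\mathcal G$ is a union of basic sets.

The empty set is closed, and so is every intersection of closed sets.

**Proposition 1 (Level Sets).** For every $f\in\mathcal F_s$ and every $E\subset\mathbb R$, the set $\{u\in\mathcal G:f(u)\in E\}$ is basic and closed.

**Lemma 2 (Many Optimal Decisions).** For each grid covariate $x$, the maximizers of $f(x,\cdot)$ over the grid form a fraction at least $m^{-s}$ of the grid decisions.

Both are proved in Appendix A.

### 4.2 A Prior on Closed Sets

**Proposition 3 (Prior).** For $\delta\in(0,1)$ there are a family $\mathcal C$ of closed sets containing $\emptyset$, a number $D\ge1$ and weights $\omega:\mathcal C\to[e^{-D},1]$, all depending only on $(d,m,s,\delta)$, such that:

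1. every closed set $F$ contains a set $F^\circ\in\mathcal C$ with $\nu(F\setminus F^\circ)\le\delta$;
2. for every $F_0\in\mathcal C$,
$$\sum_{F\in\mathcal C:\,F\supsetneq F_0}\omega(F)\le\delta\,\omega(F_0);\tag{2}$$
3. $D\le Cm^s\log^{5s+6}(dm/\delta)$.

There is also an *exact version*, in which $\mathcal C$ consists of all closed sets, $F^\circ=F$, (2) holds, and $D\le Cd^{s+1}m^s\log(m/\delta)$.

Taking $F_0=\emptyset$ in (2) gives $\sum_F\omega(F)\le2$, and hence $|\mathcal C|\le2e^D$.

### 4.3 Certification

Suppose we have i.i.d. pairs $(u_t,\xi_t)$, $t\le n$, where $u_t\in\mathcal G$ has law $P$ and $\xi_t$ is a real score. Draw $\hat F\in\mathcal C$ with probability proportional to
$$\omega(F)\,\mathcal L(F),\qquad\text{where }\ \mathcal L(F)=\exp\Big(\sum_{t:\,u_t\in F}\xi_t\Big).\tag{3}$$

**Proposition 4 (Certification).** Let $\kappa\ge1$ satisfy $P(F\setminus F^\circ)\le\kappa\delta$ for every closed $F$. Let $S\subset\mathcal G$ and $\theta\in(0,1/2]$. Suppose that $\xi_t=0$ when $u_t\notin S$, and that $\mathbb E[e^{\pm\xi_t}\mid u_t]\le1+\theta$.

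1. *Soundness.* If $G$ is closed and $\mathbb E[e^{\xi_t}\mid u_t]\le1$ whenever $u_t\notin G$, then
$$\mathbb P(\hat F\not\subset G)\le4n\kappa\delta .$$
2. *Coverage.* If $G'$ is closed and $\mathbb E[\xi_t\mid u_t]\ge\theta/24$ whenever $u_t\in S\cap G'$, then
$$\mathbb E\,P(S\cap\hat F)\ge\frac{P(S\cap G')-\kappa\delta}{24}-\frac{4D}{n\theta}.$$

The soundness bound does not involve $D$. The complexity of the class is therefore paid only once, in the coverage bound.

### 4.4 The Algorithm and the Regret Analysis

Let $m\ge12s$ and $h_j=(3/4)^j$, and let $L\ge1$ be the first index with $h_L<12s/m$. An *interval of level $j$* has the form
$$[\,ih_j/9,\ (i+9)h_j/9\,],\qquad i\in\mathbb Z,$$
and its *colour* is $i$ modulo 10. Distinct intervals of the same level and colour are disjoint. Every interval of length $\frac23h_j=\frac89h_{j+1}$ lies in an interval of level $j+1$.

Set
$$\tau_j=2^{j-L}m^{-s},\qquad H=1+\log(1/\tau_0),\qquad\kappa=2\mu_M/\tau_0,\qquad\delta=1/(L\kappa T^2).$$
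The epoch lengths are $n_1=\lceil800H\rceil$ and $n_{e+1}=n_e+\lfloor n_e/n_1\rfloor$.

**Algorithm 1 (Certify and Eliminate).** Give each $u\in\mathcal G$ the level-0 interval $I(u)=[0,1]$. Declare every grid decision active at every grid covariate. In epoch $e=1,2,\dots$, do the following.

1. **Play.** Let $a_j(x)$ be the number of active $y$ for which $I(x,y)$ has level at most $j$, divided by $m^{d_y}$. Let $j(x)$ be the least $j\le L$ with $a_j(x)\ge\tau_j$. Let $V(x)$ be the set of active decisions of level exactly $j(x)$. For $n_e$ periods, draw $Y_t$ uniformly from $V(\bar X_t)$ and record $u_t=(\bar X_t,Y_t)$. If $j(\bar X_t)$ is undefined, play any grid decision.
2. **Certify.** For each level $j<L$ and each colour, let $S$ be the set of points whose interval has that level and colour. Let $\ell(u)$ be the left endpoint of $I(u)$. Draw $\hat F^-$ and $\hat F^+$ by (3), using this epoch's scores
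$$\xi_t^-=\frac{h_j}{12}\Big(\ell(u_t)+\frac{7h_j}{12}-Z_t\Big)\mathbb I(u_t\in S),\qquad\xi_t^+=\frac{h_j}{12}\Big(Z_t-\ell(u_t)-\frac{5h_j}{12}\Big)\mathbb I(u_t\in S).$$
3. **Refine.** Once all draws are made, treat each such $S$ as follows. For $u\in S\cap\hat F^-$, replace $I(u)$ by a level-$(j+1)$ interval containing its lower two thirds. For the remaining $u\in S\cap\hat F^+$, do the same with the upper two thirds.
4. **Eliminate.** Deactivate $y$ at $x$ if $\max I(x,y)<\min I(x,y')$ for some $y'$.

**Theorem 5 (Regret).** Suppose Assumptions 1–4 hold, and let $\Lambda=\log(\mu_MdT)$. With $m=\lfloor T^{1/(s+2)}\Lambda^{-5}\rfloor$, Algorithm 1 satisfies
$$R_\pi(T)\le C\,T^{(s+1)/(s+2)}\Lambda^5 .$$
Without Assumption 4, use the exact prior, $\kappa=1$ and $m=\lfloor(T/d^{s+1})^{1/(s+2)}/\log T\rfloor$. Then, for every covariate distribution,
$$R_\pi(T)\le C\,(dT)^{(s+1)/(s+2)}\log T .$$

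If the prescribed $m$ is below $12s$, the corresponding bound follows from $R_\pi(T)\le T$, and any policy may be used.

## 5 Theoretical Analysis

### 5.1 Analysis of the Prior

Each $u\in\mathcal G$ defines an evaluation functional on the space of functions of order at most $s$. For $A\subset\mathcal G$, let $\operatorname{rk}(A)$ be the dimension of the span of the functionals of its points. Let $\operatorname{cl}(A)$ be the complement of the union of all basic sets disjoint from $A$. This is the smallest closed set containing $A$. Since indicators of basic sets have order at most $s$,
$$\operatorname{rk}(A\cup\{u\})=\operatorname{rk}(A)\quad\Longrightarrow\quad u\in\operatorname{cl}(A).\tag{4}$$

The whole grid has rank of order $(dm)^s$. The next lemma, proved in Appendix B, supplies a substitute of much smaller rank.

**Lemma 6 (Low-Rank Hitting Sets).** For $\delta_0\in(0,1)$ there is a random set $\Sigma_0\subset\mathcal G$ that meets each fixed $A$ with $\nu(A)\ge\delta_0$ with probability at least $1/2$. It always satisfies $|\Sigma_0|\le k^B$ and $\operatorname{rk}(\Sigma_0)\le(1+Bk)^s$, for deterministic integers
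$$1\le B\le128\log^2(8/\delta_0)\log^2d,\qquad k=\lceil e^4m\log(4B)\rceil .$$

We now prove Proposition 3.

**The family.** Put $\delta_0=\delta/M$. Call a cylinder $Q$ *heavy* for $F$ if $\nu(Q\cap F)\ge\delta_0$. Let $\mathcal C$ consist of the closed sets $F$ such that every basic set meeting $F$ contains a cylinder that is heavy for $F$.

Given a closed set, repeatedly delete a basic set that meets the current set but contains no cylinder heavy for it. The process ends at a member $F^\circ$ of $\mathcal C$. Charge each deleted point to a cylinder that contains it and lies in the deleted basic set. That cylinder had current mass below $\delta_0$ and has none afterwards, so it is charged at most once. The total loss is at most $M\delta_0=\delta$, which proves part 1.

**The weights.** Let $\Sigma$ be the union of $r=\lceil\log_2(4M)\rceil$ independent copies of $\Sigma_0$. Then
$$|\Sigma|\le N:=rk^B,\qquad\operatorname{rk}(\Sigma)\le R:=r(1+Bk)^s .$$
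Fix $F\in\mathcal C$. With probability at least $1-M2^{-r}\ge3/4$, the set $\Sigma$ meets $Q\cap F$ for every heavy $Q$. In that case every basic set that meets $F$ also meets $F\cap\Sigma$. Hence
$$\mathbb P\big(\operatorname{cl}(F\cap\Sigma)=F\big)\ge3/4.\tag{5}$$
Define
$$\rho(F)=\mathbb E\operatorname{rk}(F\cap\Sigma),\qquad\lambda=2\log(8N^2/\delta),\qquad\omega(F)=e^{-\lambda\rho(F)},\qquad D=\lambda R .$$

**Counting supersets.** Let $F\supsetneq F_0$ be members of $\mathcal C$. On the event in (5), the set $F\cap\Sigma$ contains a point outside $F_0$. By (4), its rank then exceeds that of $F_0\cap\Sigma$. Thus $\rho(F)-\rho(F_0)\ge3/4$.

Fix $F_0$ and an integer $j\ge1$, and consider the $F\supsetneq F_0$ with $\lceil\rho(F)-\rho(F_0)\rceil=j$. For each of them, (5) and Markov's inequality show that, with probability at least $1/4$,
$$\operatorname{cl}(F\cap\Sigma)=F\quad\text{and}\quad\operatorname{rk}(F\cap\Sigma)-\operatorname{rk}(F_0\cap\Sigma)\le2j .$$
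When both hold, (4) shows that $F$ is the closure of $F_0$ together with $2j$ points of $\Sigma$, repetitions allowed. A given $\Sigma$ can produce at most $N^{2j}$ sets in this way. Averaging over $\Sigma$, there are at most $4N^{2j}$ such sets $F$.

Each of them has $\rho(F)-\rho(F_0)\ge\max\{3/4,j-1\}\ge j/2$. Therefore
$$\sum_{F\supsetneq F_0}\frac{\omega(F)}{\omega(F_0)}\le\sum_{j\ge1}4N^{2j}e^{-\lambda j/2}=4\sum_{j\ge1}(\delta/8)^j\le\delta ,$$
which is (2).

**The size of $D$.** With $\Lambda_0=\log(dm/\delta)$, we have $r\le C\Lambda_0$, $B\le C\Lambda_0^4$ and $k\le Cm\Lambda_0$. Thus $R\le Cm^s\Lambda_0^{5s+1}$ and $\lambda\le C\Lambda_0^5$, proving part 3.

For the exact version take $\Sigma=\mathcal G$, so that (5) holds for every closed set. The same argument applies with $N=m^d$ and $R=(1+dm)^s$. ∎

### 5.2 Analysis of Certification

We prove Proposition 4.

**Soundness.** For $F\in\mathcal C$ put $F^\flat=(F\cap G)^\circ$ and $E(F)=(F\cap G)\setminus F^\flat$. Call $F$ *clean* if no $u_t$ lies in $E(F)$.

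Condition on all the $u_t$, and on those $\xi_t$ for which $u_t\in G$. This fixes the clean sets and the quantity
$$W=\sum_{F_0\in\mathcal C:\,F_0\subset G}\omega(F_0)\mathcal L(F_0),$$
which is at most the normalizing constant in (3). The remaining scores are conditionally independent, each with $\mathbb Ee^{\xi_t}\le1$. For a clean $F$, the conditional expectation of $\mathcal L(F)$ is therefore at most $\mathcal L(F\cap G)=\mathcal L(F^\flat)$.

If $F\not\subset G$, then $F\supsetneq F^\flat$. Group these sets by $F_0=F^\flat$ and apply (2). The conditional probability that $\hat F$ is clean and not contained in $G$ is at most
$$\frac1W\sum_{F_0\subset G}\mathcal L(F_0)\sum_{F\supsetneq F_0}\omega(F)\le\delta .$$

It remains to bound the probability that $\hat F$ is not clean. Let $p$ be the distribution (3), and let $p_{-t}$ be the same distribution computed without observation $t$. Then $p(F)\le e^{|\xi_t|}p_{-t}(F)$, and $p_{-t}$ is independent of $(u_t,\xi_t)$. Since $\mathbb E[e^{|\xi_t|}\mid u_t]\le2+2\theta\le3$,
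$$\mathbb P\big(u_t\in E(\hat F)\big)\le3\max_FP(E(F))\le3\kappa\delta .$$
The total failure probability is at most $\delta+3n\kappa\delta\le4n\kappa\delta$.

**Coverage.** Put $F^*=(G')^\circ$. Given the data,
$$\mathbb E\big[1/\mathcal L(\hat F)\big]=\frac{\sum_F\omega(F)}{\sum_F\omega(F)\mathcal L(F)}\le\frac{2e^D}{\mathcal L(F^*)} .$$
Applying Jensen's inequality and then averaging over the data gives
$$\mathbb E\log\mathcal L(\hat F)\ge\frac{n\theta}{24}P(S\cap F^*)-D-\log2 .$$
On the other hand, $\mathbb E\mathcal L(F)\le\exp(n\theta P(S\cap F))$ for each fixed $F$. A second use of Jensen's inequality gives
$$\mathbb E\big[\log\mathcal L(\hat F)-n\theta P(S\cap\hat F)\big]\le\log|\mathcal C|\le D+\log2 .$$
Combine the last two displays with $P(S\cap F^*)\ge P(S\cap G')-\kappa\delta$ and $D\ge1$. ∎

### 5.3 Analysis of the Regret

We prove Theorem 5. If $n_1>T$, the regret is at most $CH\le C\log T$. Otherwise let the last epoch run to completion. Then each epoch has length at most $2T$, and the total length is at most $3T$.

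Call an epoch *valid* if $f(u)\in I(u)$ for all $u$, at its start and at the start of every earlier epoch. Steps 1–3 condition on the history before a valid epoch. The observations within the epoch are then i.i.d.

**Step 1: the decisions played.** No grid maximizer has been eliminated. By Lemma 2, $a_L(x)\ge m^{-s}=\tau_L$, so $j=j(x)$ is defined. With $a_{-1}=0$, we have $a_{j-1}(x)<\tau_j/2$. Hence
$$|V(x)|\,m^{-d_y}\ge a_j(x)/2\ge\tau_0/2.\tag{6}$$
Under Assumption 4, the law $P$ of $u_t$ thus satisfies $P\le\kappa\nu$, and so $P(F\setminus F^\circ)\le\kappa\delta$. For the exact prior this last inequality is trivial.

Because $a_{j-1}(x)<m^{-s}$, some maximizer $y^*$ has level at least $j$. Each $y\in V(x)$ is still active, so
$$f(x,y)\ge\max I(x,y)-h_j\ge\min I(x,y^*)-h_j\ge f(x,y^*)-2h_j .$$
Put $q_j=\mathbb P(j(\bar X)=j)$ and $\Delta_e=\sum_{j<L}h_jq_j$. By (1), the expected regret per period is at most
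$$s/m+2h_L+2\Delta_e\le25s/m+2\Delta_e.\tag{7}$$

**Step 2: the tests.** Fix a level $j<L$ and a colour, and write $h=h_j$ and $\theta=h^2/12$. By (1), $f(X_t,Y_t)$ is within $h/24$ of $f(u_t)$. For $u_t\in S$, put $v_t=\ell(u_t)+7h/12-f(X_t,Y_t)$. Assumption 1 gives
$$\mathbb E\big[e^{\pm\xi_t^-}\mid X_t,Y_t\big]\le\exp\big(\pm hv_t/12+h^2/288\big).$$
Three consequences follow.

- Always $|v_t|\le15h/24$, so both expectations are at most $e^{h^2/18}\le1+\theta$.
- If $f(u_t)$ lies above the lower two thirds of $I(u_t)$, then $v_t\le-h/24$, so $\mathbb E[e^{\xi_t^-}\mid u_t]\le1$.
- If $f(u_t)$ lies in the lower half of $I(u_t)$, then $v_t\ge h/24$, so $\mathbb E[\xi_t^-\mid u_t]\ge\theta/24$.

Let $G$ be the set of grid points where $f$ lies in the lower two thirds of *some* interval of this level and colour. Define $G'$ in the same way with lower halves. Both sets are closed by Proposition 1. Intervals of one level and colour are disjoint, so for $u\in S$ the interval in question can only be $I(u)$. Proposition 4 therefore applies to $\hat F^-$ with these $G$ and $G'$. It applies symmetrically to $\hat F^+$.

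An epoch makes $20L$ draws. By soundness, the next epoch is invalid with probability at most $80Ln_e\kappa\delta$. These probabilities sum to at most $240/T$, so invalid epochs contribute at most $240$ to the regret.

The two halves of an interval cover it, and $\kappa\delta\le1/n_e$. Averaging the two coverage bounds gives
$$\mathbb E\,P\big(S\cap(\hat F^-\cup\hat F^+)\big)\ge\frac{P(S)}{48}-\frac{CD}{n_eh_j^2}.\tag{8}$$
The values $P(S)$ for the ten colours sum to $q_j$.

**Step 3: a potential.** At the start of epoch $e$, define
$$\psi_j(x)=\Big(1+\log\frac{a_j(x)}{\tau_j}\Big)\mathbb I\big(a_j(x)\ge\tau_j\big),\qquad\Psi_e=\sum_{j<L}h_j\,\mathbb E_X\psi_j(\bar X).$$
We have $0\le\psi_j\le H$, and $\psi_j(x)=0$ for $j<j(x)$. Since $\sum_{i\ge j}h_i=4h_j$, it follows that $\Psi_e\le4H\Delta_e$.

No $a_j(x)$ ever increases, so neither does $\Psi_e$. Suppose that $j(x)=j<L$ and that a fraction $p$ of $V(x)$ is refined. By (6), $a_j(x)$ is multiplied by at most $1-p/2$, so $\psi_j(x)$ falls by at least $p/2$. Together with (8) and $\sum_{j<L}1/h_j\le m$, this yields
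$$\mathbb E\,\Psi_{e+1}\le\Psi_e-\frac{\Delta_e}{96}+\frac{CDm}{n_e}.\tag{9}$$

**Step 4: summation.** Set $\Psi_e=\Delta_e=0$ in invalid epochs. This preserves (9), the monotonicity of $\Psi_e$, and the bound $\Psi_e\le4H\Delta_e$. By the choice of epoch lengths,
$$(n_{e+1}-n_e)\Psi_{e+1}\le\frac{n_e}{800H}\cdot4H\Delta_e=\frac{n_e\Delta_e}{200}.$$
Multiplying (9) by $n_e$, adding this inequality and taking expectations gives
$$n_{e+1}\mathbb E\Psi_{e+1}\le n_e\mathbb E\Psi_e-\frac{n_e\mathbb E\Delta_e}{200}+CDm .$$
Since $n_{e+1}\ge(1+1/(2n_1))n_e$, there are at most $CH\log T$ epochs. Also $\Psi_1\le4H$ and $H\le C\log T$. Telescoping gives $\sum_en_e\mathbb E\Delta_e\le CDm\log^2T$. By (7),
$$R_\pi(T)\le C\big(T/m+Dm\log^2T\big).$$

Under Assumption 4 we have $\log(dm/\delta)\le C\Lambda$, so $D\le Cm^s\Lambda^{5s+6}$. With the exact prior, $D\le Cd^{s+1}m^s\log T$. Substituting the prescribed values of $m$ proves both bounds. ∎

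## 6 Extensions and Discussions

### 6.1 Optimality and the Role of the Assumptions

**Theorem 7 (Lower Bounds).** Let the noise be standard Gaussian, and let the covariates be uniform except in part 3. Every policy satisfies the following.

1. *Rate.* Its regret is at least $cT^{(s+1)/(s+2)}$ for some $f\in\mathcal F_s$.
2. *Differentiability.* Its regret is at least $c_dT^{(d+1)/(d+2)}$ for some 1-Lipschitz $f$ with at most one nonzero partial derivative almost everywhere. Here $c_d>0$ depends only on $d$.
3. *Density.* Let $s\ge3$ and $j=\lfloor(s-1)/2\rfloor$. Suppose $d_x\ge j$, $d_y\ge s-j$ and $T\ge d_x^{j(s+3)}$. For some covariate distribution and some $f\in\mathcal F_s$, its regret is at least $c\,d_x^{j/(s+2)}T^{(s+1)/(s+2)}$.
4. *Knowledge of $s$.* Let $d_y\ge2$. If its regret on $\mathcal F_1$ is at most $R$, where $1\le R\le(T/96)^{3/4}$, then its regret for some $f\in\mathcal F_2$ is at least $TR^{-1/3}/48$.

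Part 1 and Theorem 5 determine the minimax regret up to logarithms. By part 4, a policy with regret $\tilde O(T^{2/3})$ for $s=1$ has regret $\tilde\Omega(T^{7/9})$ for $s=2$, which exceeds the optimal $T^{3/4}$.

The proofs are in Appendix C. Parts 1 and 2 use the classical bump construction (see Slivkins, 2014). Part 4 follows the argument of Locatelli and Carpentier (2018) and Hadiji (2019).

### 6.2 Arm-Dependent Sparsity

**Remark 2 (Lipschitz Rewards).** The proof of Theorem 5 uses differentiability only through (1) and Proposition 1. In the model of Turğay et al. (2020), inequality (1) follows from the Lipschitz condition after rescaling. To obtain Proposition 1, fix the $s_y$ relevant decision coordinates, and then the $s_x$ covariates relevant to that decision. This partitions $\mathcal G$ into sets on which $f$ is constant, each fixing at most $s=s_x+s_y$ coordinates. Every union of these sets is basic. Theorem 5 therefore gives regret $\tilde O(T^{1-1/(s_x+s_y+2)})$ in that model with i.i.d. covariates.

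## 7 Conclusions

For continuously differentiable rewards, the dimension that governs regret is the largest number of variables that matter at one point. This holds even when those variables move with the covariate and the decision, and trade places between the two.

Three questions remain. Algorithm 1 stores a full grid and samples from an exponentially large family, so an efficient policy for fixed $s$ is the main one. It would also be useful to replace the density bound by a condition suited to strongly dependent high-dimensional covariates. Finally, our policy does not exploit smoothness beyond the first derivative.

## References

- P. Amireddy, A. R. Behera, M. Paraashar, S. Srinivasan and M. Sudan (2024). Local correction of linear functions over the Boolean cube. *STOC*.
- P. Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR* 3.
- G. Ausset, S. Clémençon and F. Portier (2021). Nearest neighbour based estimates of gradients: sharp nonasymptotic bounds and applications. arXiv:2006.15043.
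- K. Bertin and G. Lecué (2008). Selection of variables and dimension reduction in high-dimensional non-parametric regression. *Electron. J. Stat.* 2.
- A. M. Bruckner, G. Petruska, D. Preiss and B. S. Thomson (1991). The equation $u_xu_y=0$ factors. *Acta Math. Hungar.* 57.
- H. Buhrman and R. de Wolf (2002). Complexity measures and decision tree complexity: a survey. *Theoret. Comput. Sci.* 288.
- D. Dey, V. Danait, S. Bhore and A. Ghosh (2026). Optimal and dimension free regret for multi-index bandits. arXiv:2612.34438.
- H. Flynn, J. Olkhovskaya and P. Rognon-Vael (2025). Sparse nonparametric contextual bandits. arXiv:2503.16382.
- D. Foster and A. Rakhlin (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*.
- P. Gopalan, R. Meka and O. Reingold (2013). DNF sparsification and a faster deterministic counting algorithm. *Comput. Complexity* 22.
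- H. Hadiji (2019). Polynomial cost of adaptation for X-armed bandits. *NeurIPS*.
- T. S. Han (1978). Nonnegative entropy measures of multivariate symmetric correlations. *Inform. Control* 36.
- D. Helmbold, R. Sloan and M. Warmuth (1990). Learning nested differences of intersection-closed concept classes. *Machine Learning* 5.
- M. Kohler, A. Krzyżak and S. Langer (2019). Estimation of a function of low local dimensionality by deep neural networks. arXiv:1908.11140.
- J. Lafferty and L. Wasserman (2008). Rodeo: sparse, greedy nonparametric regression. *Ann. Statist.* 36.
- T. Lattimore, C. Szepesvári and G. Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- W. Li, N. Chen and L. J. Hong (2020). Dimension reduction in contextual online learning via nonparametric variable selection. arXiv:2009.08265.
- A. Locatelli and A. Carpentier (2018). Adaptivity to smoothness in X-armed bandits. *COLT*.
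- S. Lovett, K. Wu and J. Zhang (2020). Decision list compression by mild random restrictions. arXiv:1909.10658.
- T. Lu, D. Pál and M. Pál (2010). Contextual multi-armed bandits. *AISTATS*.
- W. Ma and T. T. Cai (2025). Nonparametric bandits with single-index rewards: optimality and adaptivity. arXiv:2512.24669.
- F. McSherry and K. Talwar (2007). Mechanism design via differential privacy. *FOCS*.
- H. Miller and P. Hall (2010). Local polynomial regression and variable selection. arXiv:1006.3342.
- R. Rivest and R. Sloan (1988). Learning complicated concepts reliably and usefully. *AAAI*.
- D. Russo and B. Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- A. Slivkins (2014). Contextual bandits with similarity information. *JMLR* 15.
- C. Tekin and M. van der Schaar (2015). RELEAF: an algorithm for learning and exploiting relevance. *IEEE J. Sel. Top. Signal Process.* 9.
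- E. Turğay, C. Bulucu and C. Tekin (2020). Exploiting relevance for online decision-making in high-dimensions. arXiv:1907.00783.

## Appendix A. Proofs for Level Sets

### A.1 Proof of Proposition 1

It suffices to show that every set $\{f\in E\}$ is basic, because its complement has the same form.

**Step one: order.** Give a vertex of an axis-parallel box $Q$ the sign $(-1)^i$, where $i$ is the number of its coordinates at the lower endpoint. Let $\Delta_Qg$ be the signed sum of $g$ over the vertices. It is additive under subdivision of $Q$.

*Claim.* Let $g$ be $C^1$ on a box $Q\subset\mathbb R^{s+1}$, with some partial derivative vanishing at each point. Then the values of $g$ at the positive vertices are a rearrangement of its values at the negative vertices.

We use induction on $s$. For $s=0$ the function is constant. For $s\ge1$, every power of $g$ satisfies the same hypothesis, and power sums determine a multiset of given size. It is therefore enough to prove $\Delta_Qg=0$ for every $g$ satisfying the hypothesis.

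Write $Q=I\times Q'$, fix $t_0\in I$, and put $p=\partial_1g(t_0,\cdot)$. Let $\phi$ be a continuous function that vanishes near $0$. We show that each $v_0\in Q'$ has a neighbourhood in which all boxes $Q''$ satisfy $\Delta_{Q''}(\phi\circ p)=0$.

If $p(v_0)=0$, then $\phi\circ p$ vanishes near $v_0$. Otherwise $\partial_1g\ne0$ on a product neighbourhood of $(t_0,v_0)$. For $t$ near $t_0$, the induction hypothesis then applies to $g(t,\cdot)$ on any box $Q''$ near $v_0$. It gives a bijection $\sigma_t$ from the positive to the negative vertices with $g(t,v)=g(t,\sigma_tv)$. Some bijection $\sigma$ occurs along a sequence $t\to t_0$ with $t\ne t_0$, and by continuity it also works at $t_0$. Difference quotients give $p(v)=p(\sigma v)$, so $\Delta_{Q''}(\phi\circ p)=0$.

Compactness and subdivision now give $\Delta_{Q'}(\phi\circ p)=0$. Letting $\phi$ tend uniformly to the identity gives $\Delta_{Q'}p=0$. Integrating over $t_0$ proves the claim.

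Apply the claim to $f$ on any $(s+1)$-dimensional axis-parallel box in $[0,1]^d$. The function $\chi=\mathbb I(f\in E)$ has signed sum zero on every such box, and hence on every box of higher dimension. Let $Q_J(u)$ be the box spanned by $0$ and $u$ in the coordinates $J$, with the other coordinates zero. Inclusion–exclusion gives
$$\chi(u)=\sum_{J\subset\{1,\dots,d\}}\Delta_{Q_J(u)}\chi .$$
The term indexed by $J$ depends only on $u_J$, and it vanishes when $|J|>s$. Thus $\chi$ has order at most $s$.

**Step two: cylinders.** We show by induction on $s$ that each $u$ has a set $J$, with $|J|\le s(s+1)/2$, such that $f$ is constant on $\{v:v_J=u_J\}$. The case $s=0$ is immediate. For $s\ge1$ we may assume that the gradient at some point $p$ has a support $J_0$ of size exactly $s$.

The gradient is constant on the fibre $\{v:v_{J_0}=p_{J_0}\}$. Indeed, the part of the fibre where $\nabla f=\nabla f(p)$ is topologically closed. Near any point of that part, the $s$ derivatives in $J_0$ are nonzero, so the others vanish and $f$ locally depends only on $v_{J_0}$. That part is therefore also open, and the fibre is connected.

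The same holds at every point whose gradient has $s$ nonzero entries. Two such points cannot have disjoint supports, since their fibres would intersect and carry different gradients. Hence at every point at most $s-1$ derivatives outside $J_0$ are nonzero. Fix the coordinates in $J_0$ at $u_{J_0}$ and apply the induction hypothesis to the others. In total we fix at most $s+s(s-1)/2=w$ coordinates. ∎

### A.2 Proof of Lemma 2

By Proposition 1, the indicator of the maximizers is a nonzero function of $y$ of order at most $s$. We show that any such function $g$ is nonzero on a fraction at least $m^{-s}$ of the grid, by the usual Schwartz–Zippel induction on the number of coordinates.

Constant functions are immediate. Otherwise consider the $m$ slices $g(\cdot,v)$ in the last coordinate. If none vanishes identically, apply induction to each. If $g(\cdot,v_0)\equiv0$, then every slice $g(\cdot,v)=g(\cdot,v)-g(\cdot,v_0)$ has order at most $s-1$. One of them is nonzero, which gives the fraction $m^{-1}m^{-(s-1)}$. ∎

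## Appendix B. Proof of Lemma 6

**Construction.** Put $\Gamma=\log(8/\delta_0)$ and $\gamma=1/(32\Gamma^2\log d)$. Order the coordinates uniformly at random and cut them into consecutive blocks. When $r$ coordinates remain, the next block takes $\max\{1,\lfloor\gamma r\rfloor\}\ge\gamma r/2$ of them. The number of blocks is deterministic and satisfies
$$B\le1+2\gamma^{-1}\log d\le4\gamma^{-1}\log d=128\Gamma^2\log^2d .$$

For each block, draw a list of $k$ independent uniform assignments to its coordinates. Let $\Sigma_0$ be the set of points formed by taking one entry from each list. Clearly $|\Sigma_0|\le k^B$. On $\Sigma_0$, a function of $s$ coordinates depends on at most $s$ list indices. Hence
$$\operatorname{rk}(\Sigma_0)\le\sum_{j\le s}\binom Bjk^j\le(1+Bk)^s.$$

**Revealing a point of $A$.** Let $\zeta$ be uniform on $A$ and independent of the ordering. At step $i$, reveal the $i$-th coordinate in the ordering and its value in $\zeta$. Let $W_i$ be the proportion of points in $A$ among the grid points that agree with the revealed values. Then $W_0\ge\delta_0$ and $W_{i+1}\le mW_i$.

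The ratio $W_i/W_0$ is the likelihood ratio of this experiment against the one in which $\zeta$ is uniform on $\mathcal G$. Thus $1/W_i$ is a supermartingale, and the maximal inequality gives
$$\mathbb P\big(\min_iW_i<e^{-\Gamma}\big)\le e^{-\Gamma}/\delta_0=1/8.\tag{10}$$

*Claim.* Consider a step $i$ at the start of, or inside, a block of size at least two. Given any history with $W_i\ge e^{-\Gamma}$, the probability $p$ that $W$ reaches $e^2W_i$ by the end of the block is at most $\gamma\Gamma$.

The conditional law of the unrevealed coordinates has Kullback–Leibler divergence $\log(1/W_i)\le\Gamma$ from the uniform law. The rest of the block is a uniformly random subset of these coordinates, comprising a fraction at most $\gamma$. Han's inequality (Han, 1978) states that a uniformly random subset of $b$ out of $r$ coordinates carries, on average, at least $b/r$ of the joint entropy. The divergence between the two experiments over the rest of the block is therefore at most $\gamma\Gamma$.

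In the uniform experiment the event has probability $p_0\le e^{-2}p$, because the likelihood ratio is at least $e^2$ when the event first occurs. By data processing,
$$\gamma\Gamma\ge p\log\frac p{p_0}+(1-p)\log\frac{1-p}{1-p_0}\ge2p+(p_0-p)\ge p .$$
This proves the claim.

Let $\Theta=e^4m$, and suppose $W$ grows by a factor greater than $\Theta$ over one block. Then the block has size at least two. When the growth first reaches $e^2$, it is at most $e^2m$, so a second growth by $e^2$ must follow. Applying the claim twice and using (10), the probability that this happens in some block is at most
$$1/8+B(\gamma\Gamma)^2\le1/4.\tag{11}$$

**Finding the point in the lists.** Fix the ordering and choose the blocks one at a time by rejection sampling. Given the earlier choices, let $q(v)$ be the conditional probability that $\zeta$ has value $v$ on the next block. Let $\varrho(v)$ be the ratio of $q(v)$ to the uniform probability of $v$. This ratio equals the growth of $W$ over the block.

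Scan the list, accepting an entry $v$ with probability $\varrho(v)\mathbb I(\varrho(v)\le\Theta)/\Theta$, and stop at the first acceptance. Each trial succeeds with probability at most $1/\Theta$. A value $v$ with $\varrho(v)\le\Theta$ is therefore selected with probability at least
$$\frac{q(v)}\Theta\sum_{i=0}^{k-1}(1-1/\Theta)^i\ge\Big(1-\frac1{4B}\Big)q(v).$$
Consequently, each point of $A$ whose block ratios are all at most $\Theta$ is produced with probability at least $3/(4|A|)$. Sum over these points and average over the ordering. By (11), we produce a point of $A\cap\Sigma_0$ with probability at least $9/16$. ∎

## Appendix C. Proof of Theorem 7

**A common bound.** Suppose the covariate falls in one of $N$ disjoint cells, each with probability $1/N$, and take $K$ disjoint bins of decisions. An assignment $a$ gives cell $i$ a bin $a_i$. Suppose that, on cell $i$, the function $f_a$ has three properties:

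- it depends on $a$ only through $a_i$;
- it takes values in $[0,h]$;
- it vanishes for decisions outside bin $a_i$.

Suppose also that $\mathbb E\max_yf_a(X,y)\ge\vartheta h$. Draw $a$ uniformly from all assignments, or from all injective assignments if $K\ge2N$.

Fix $i$ and the other entries of $a$, so that $a_i$ is uniform on at least $K/2$ values. Compare $f_a$ with the reference model whose mean reward on cell $i$ is zero. The divergence from the reference law of the history to its law under $f_a$ is at most $h^2/2$ times the expected number of reference plays of bin $a_i$ in cell $i$. These expected counts sum to at most $T/N$ over the bins.

By Pinsker's and Jensen's inequalities, the average probability of playing bin $a_i$ in period $t$, given that $X_t$ is in cell $i$, is at most $2/K+h\sqrt{T/(2NK)}$. Hence some $a$ has
$$R_\pi(T)\ge hT\Big(\vartheta-\frac2K-h\sqrt{\frac T{2NK}}\Big).\tag{12}$$

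Below, $\beta_i(v)$ equals $\sin^2(\pi mv)$ on the $i$-th of $m$ equal intervals, and zero elsewhere. Except in part 2, we take $h=1/(4m)$.

**Part 1.** Let $s_y=\min\{s,d_y\}$ and $s_x=s-s_y$. Form the cells by binning $s_x$ covariate coordinates, and the bins by binning $s_y$ decision coordinates. Let $f_a$ be $h$ times the sum, over cells $i$, of the product of the $s$ bumps describing cell $i$ and bin $a_i$. Then $f_a\in\mathcal F_s$, $NK=m^s$ and $\vartheta=2^{-s_x}$. Take $m=\lceil CT^{1/(s+2)}\rceil$ in (12), with $C$ large.

**Part 2.** Bin all $d$ coordinates and put $h=1/(2m)$. Let $f_a(u)=\sum_i(h-\|u-o_i\|_\infty)_+$, where $o_i$ is the centre of the product of cell $i$ and bin $a_i$. This function is 1-Lipschitz and has at most one nonzero partial derivative almost everywhere. Here $NK=m^d$ and $\vartheta=1/(d_x+1)$. Take $m=\lceil C_dT^{1/(d+2)}\rceil$, with $C_d$ large.

**Part 3.** Form $j$ groups of $q=\lfloor d_x/j\rfloor$ covariate coordinates. Independently in each group, choose one coordinate at random and make it uniform on $(0,1]$. Set all other covariate coordinates to zero. A cell specifies the chosen coordinates and their intervals, so $N=(qm)^j$. Bin $s-j$ decision coordinates, so $K=m^{s-j}$.

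Take $m=\lceil C(T/q^j)^{1/(s+2)}\rceil$ with $C\ge2$ large. Then $m\ge2q^j$, so $K\ge m^{j+1}\ge2N$. Use injective assignments and the product bumps of part 1. At every point of $[0,1]^d$, at most one term has a nonzero value or gradient, because the decision bins are distinct. Hence $f_a\in\mathcal F_s$. On each cell all terms but its own vanish, and (12) applies with $\vartheta=2^{-j}$.

**Part 4.** Let $m=\lceil(4R)^{1/3}\rceil$, so that $2\le m\le3R^{1/3}$. Take $f_0=\frac h2\beta_1(y_1)\in\mathcal F_1$. Under $f_0$, the expected number of plays with $y_1$ outside the first interval is at most $2R/h\le24R^{4/3}\le T/4$.

Among the $m(m-1)$ bins $(i,k)$ of $(y_1,y_2)$ with $i\ge2$, choose the one played least in expectation. Let $f=f_0+h\beta_i(y_1)\beta_k(y_2)\in\mathcal F_2$. The divergence between the two laws of the history is at most $hR/(m(m-1))\le1/8$, so their total variation distance is at most $1/4$.

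Under $f$, the policy therefore keeps $y_1$ in the first interval for at least $T/2$ periods in expectation. Each such period costs at least $h/2$. The regret is at least $hT/4\ge TR^{-1/3}/48$. ∎
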